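# The Nesting Depth of the Gittins Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how deeply simulations must be nested to approximate the Gittins index of a general arm with rewards in $[0,1]$. Let $H=1/(1-\gamma)$ be the effective horizon. For every fixed accuracy $\epsilon<1/2$, depth $(1+o(1))\log H/\log\log H$ is shown to be necessary and sufficient. The upper bound is attained by policy improvement on a geometric time grid. The lower bound holds with unlimited samples, even for martingale rewards. The expansion underlying the sampling-based approximation of Baas, Boucherie and Braaksma is shown to need depth of order $H/\epsilon$ in the worst case. For Bayesian arms with bounded outcomes, however, the same expansion converges uniformly in the discount factor and the prior.

**Keywords:** Gittins Index · Nested Simulation · Optimal Stopping · Policy Improvement · Bayesian Bandits

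## 1 Introduction

The Gittins index reduces a discounted bandit problem to one stopping problem per arm (Gittins, 1979). When an arm can only be simulated, this stopping problem can be approached by nested simulation: trajectories are drawn, new trajectories are started from their states, and so on.

Baas, Boucherie and Braaksma (2023) proposed such a method, the sampling-based Gittins index approximation (SBGIA). It finds a root of the first $K$ terms of an expansion due to Chen and Goldberg (2018), which takes $K$ levels of nesting. Their guarantee needs $K$ of order $H/\epsilon$. In their Remark 4 it prescribes $K=37{,}800$ for a Bernoulli arm on which $K=2$ works numerically, and they suggest that the bound might be tightened. This prompts a question about the index itself: how much nesting does it require, whatever the method?

For stopping values, little nesting is needed. Chen and Goldberg (2018) obtain additive error $\epsilon$ at depth $O(1/\epsilon)$ for payoffs in $[0,1]$, for any horizon $N$. AmaniHamedani et al. (2026) obtain relative error $\epsilon$ for non-negative payoffs in $O(\log^*N+1/\epsilon)$ rounds. The index, however, is determined by the sign of a stopping value whose payoffs have both signs and a range of order $H$. Applied directly, both results give depth of order $H/\epsilon$. Sampled backward induction (Kearns et al., 2002) has depth at least of order $H$. Multilevel methods for Bellman equations (Beck et al., 2023; Belomestny, 2026) address the number of samples. I know of no earlier depth bound for the index that is sublinear in $H$, and of no lower bound in terms of $H$.

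Three results are proved here.

1. At fixed accuracy, the optimal depth is $(1+o(1))\log H/\log\log H$ (Theorem 1). The leading constant does not depend on the accuracy.
2. With exact expectations, the worst-case error of the SBGIA has order $\min(1,H/K)$ (Theorem 4). Its general guarantee is therefore sharp up to a constant.
3. For Bayesian arms with outcomes in $[0,1]$, the same error is at most $\epsilon$ once $K\ge C\epsilon^{-4}\log(1/\epsilon)$, for every prior and discount factor (Theorem 5).

Several ingredients are borrowed. The improvement step is that of Kolodko and Schoenmakers (2006), and its stability was studied by Bender and Schoenmakers (2006). Geometric rounding is a standard device. What is new in the upper bound is the count of improvement steps. The lower bound uses the hierarchy of adapted distributions of Hoover and Keisler (1984). Processes that agree up to a given rank are known to be able to have different stopping values (Bartl et al., 2021). The construction below makes the gap between indices almost maximal within a nearly optimal horizon. The resulting trade-off resembles the one for distributed vertex cover (Kuhn et al., 2016; Bar-Yehuda et al., 2017).

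Sections 2 and 3 give the setting and define depth. Section 4 treats general arms and Section 5 Bayesian arms. Appendix A contains the two remaining proofs, and Appendix B lists the notation.

## 2 Family of alternative bandit processes

Indices are computed arm by arm, so we consider one arm. It consists of a Markov chain $(S_t)_{t\ge0}$ on a Borel space and a measurable reward function $R$ with values in $[0,1]$. Write $R_t=R(S_t)$, fix $\gamma\in(0,1)$, and put
$$H=\frac1{1-\gamma},\qquad H_N=\sum_{t<N}\gamma^t,\qquad D(\tau)=\mathbb E_s\sum_{t<\tau}\gamma^t .$$
The Gittins index is
$$\nu(s)=\sup_{\tau\ge1}\frac{\mathbb E_s\sum_{t<\tau}\gamma^tR_t}{D(\tau)},$$
where $\tau$ ranges over stopping times. Note that $D(\tau)\ge1$. Restricting to $\tau\le N$ defines $\nu_N(s)$. Neither supremum changes under randomization, or in a larger filtration in which the chain is Markov with the same kernel.

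Replacing $\tau$ by $\tau\wedge N$ lowers the numerator by at most $\gamma^NH\,\mathbb P_s(\tau>N)$, while $D(\tau)\ge D(\tau\wedge N)\ge H_N\mathbb P_s(\tau>N)$. This gives the known truncation bound (Baas et al., 2023, Theorem 3)
$$0\le\nu(s)-\nu_N(s)\le\frac{\gamma^N}{1-\gamma^N}.\tag{1}$$

## 3 Preliminaries

### 3.1 Optimal stopping expansion

For a charge $\lambda$ and $1\le t\le N$, define
$$Z^{(1)}_t=Z_t=\sum_{u<t}\gamma^u(\lambda-R_u),\qquad m_k=\min_{1\le t\le N}Z_t^{(k)},\qquad Z^{(k+1)}_t=Z^{(k)}_t-\mathbb E[m_k\mid\mathcal F_t].$$
For $k\ge2$, the variables $Z_t^{(k)}$ are non-negative and non-increasing in $k$. In particular,
$$\sum_{k\le K}\mathbb E[m_k\mid\mathcal F_t]\le Z_t.\tag{2}$$

Let $f_K(\lambda)=\sum_{k\le K}\mathbb E_sm_k$. For $\lambda\in[0,1]$, the process $Z$ stays in an interval of length $H_N$. Theorem 2 of Chen and Goldberg (2018), rescaled as in Theorem 2 of Baas et al. (2023), then states that
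$$0\le\inf_{1\le\tau\le N}\mathbb E_sZ_\tau-f_K(\lambda)\le\frac{H_N}{K+1}.\tag{3}$$

In the limit of large sample sizes, the SBGIA seeks a root of $f_K$. We have $f_K(\lambda)<0$ for $\lambda<\nu_N(s)$ and $f_K(\lambda)>0$ for $\lambda>1$. For $\lambda\ge\nu_N(s)$, the infimum in (3) is at least $\lambda-\nu_N(s)$. Hence every root $\lambda$ satisfies
$$0\le\lambda-\nu_N(s)\le\min\{1,\,H_N/(K+1)\}.\tag{4}$$

### 3.2 Nested simulation

**Definition 1 (Depth).** A routine receives a history $(s_0,\dots,s_t)$ and auxiliary input, and accesses states only through the simulator and $R$. A routine of depth $0$ returns a possibly randomized function of its input and the rewards along the history. A routine of depth $k\ge1$ may also

- draw a trajectory continuing any prefix of the received history, and read its rewards;
- call routines of depth at most $k-1$ on prefixes of the received history or of the drawn trajectories.

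These operations may be repeated adaptively, with fresh randomness, any almost surely finite number of times.

The SBGIA with $K$ terms has depth $K$, for any sample sizes. Root finding and extrapolation from lower values of $K$ do not increase its depth.

Let $K^*(H,\epsilon)$ be the least depth of a routine that, for every arm and state $s$, returns $\hat\nu$ with $\mathbb P(|\hat\nu-\nu(s)|\le\epsilon)\ge2/3$.

## 4 Depth of Gittins index approximation

**Theorem 1 (Optimal nesting depth).** *Fix $\epsilon\in(0,1/2)$. As $H\to\infty$,*
$$\frac{\log H}{\log\log H}\le K^*(H,\epsilon)\le(1+o(1))\frac{\log H}{\log\log H}.$$

For $\epsilon\ge1/2$, the constant answer $1/2$ suffices. Theorem 1 is proved in Sections 4.1 and 4.2. The upper bound is attained by the following method, which has depth $K$.

**Policy improvement on a geometric grid**

- **Step I: grid.** Put $\delta=\epsilon/5$ and $N=\lceil H\log(1+1/\delta)\rceil$. Let $t_0=0$, $t_1=1$ and $t_{j+1}=\min(N,t_j+\lceil\delta t_j\rceil)$ for $j\ge1$. Let $J$ be the first index with $t_J=N$.

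- **Step II: tests.** Fix $\lambda\in[0,1]$. For $0\le j<J$, $\mathrm{Test}_0(j,s)$ answers "stop". $\mathrm{Test}_{k+1}(j,s)$ draws $n$ trajectories with $S_{t_j}=s$. On each, it calls $\mathrm{Test}_k(i,S_{t_i})$ for all $j<i<J$. For each $i\in\{j+1,\dots,J\}$ it records
$$\sum_{t_j\le t<t_{\rho(i)}}\gamma^{t-t_j}(R_t-\lambda),$$
where $\rho(i)$ is the first index from $i$ onwards with answer "stop", or $J$ if there is none. It averages these records over the trajectories, and answers "continue" exactly when the largest average is positive.

- **Step III: index.** Carry out $\mathrm{Test}_K(0,s)$ for each multiple $\lambda$ of $\delta$ in $[0,1]$. Return the largest $\lambda$ with answer "continue", or $0$ if there is none.

### 4.1 Upper bound

**Theorem 2 (Finite-sample error bound).** *Let $\epsilon\in(0,1/2)$, $\beta\in(0,1)$ and $b\ge2$. Set*
$$K=\Big\lceil\frac{\log H}{\log b}\Big\rceil+\Big\lceil\frac{75b}{\epsilon^2}\Big\rceil,\qquad \xi=\frac{\beta\delta^2}{4J(J+2H)},\qquad n=\lceil(JH/\xi)^2\rceil .$$
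*Then the method returns $\hat\nu$ with $\mathbb P(|\hat\nu-\nu(s)|\le\epsilon)\ge1-\beta$.*

Backward induction on the grid would take $J$ levels, which is of order $\epsilon^{-1}\log H$ for large $H$. The saving has two sources. If the continuation value at time $t$ exceeds $2bt$, this can be detected by looking straight ahead to time $bt$. Smaller continuation values are handled one level at a time, and an averaging argument shows that $O(b/\epsilon^2)$ such levels suffice in total.

Fix $\lambda\in[0,1]$ and define the monotone operators
$$T_{j,i}v(s)=\mathbb E_s\Big[\sum_{t<t_i-t_j}\gamma^t(R_t-\lambda)+\gamma^{t_i-t_j}v(S_{t_i-t_j})\Big],\qquad T_j=T_{j,j+1}.$$
State arguments are suppressed where possible. Let $\pi_k(j)$ be the probability that $\mathrm{Test}_k(j,\cdot)$ continues. Set $v_k(J)=u_k(J)=0$, and for $j<J$ let
$$v_k(j)=\pi_k(j)\,T_jv_k(j+1),\qquad u_k(j)=\max_{j<i\le J}T_{j,i}v_k(i).$$
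Thus $v_k$ is the value of obeying $\mathrm{Test}_k$, and $\mathrm{Test}_{k+1}$ estimates $u_k$.

Each record is bounded by $H$ in absolute value, so this estimate has mean absolute error at most $JH/\sqrt n\le\xi$. A wrong sign requires an error of at least $|u_k(j)|$. Therefore
$$u_k(j)^+-\pi_{k+1}(j)u_k(j)\le\xi.\tag{5}$$

The first lemma is the improvement property of Kolodko and Schoenmakers, with sampling error.

**Lemma 1.** $v_{k+1}(j)\ge u_k(j)^+-(J-j)\xi$.

*Proof.* The definitions give $v_k\le u_k^+$, and hence $u_k(j)\le T_j[u_k(j+1)^+]$. The claim holds at $J$. If it holds at $j+1$, then
$$v_{k+1}(j)\ge\pi_{k+1}(j)u_k(j)-(J-j-1)\xi,$$
and (5) gives the claim at $j$. ∎

We compare $v_k$ with a recursion in which every decision at a small continuation value uses one unit of a budget $r$. Let $a_j=2bt_j$. Set $F_0\equiv0$ and $F_r(J)=0$. For $r\ge0$ and $0\le j<J$, let $G_r(j)=T_jF_r(j+1)$. For $r\ge1$ and $1\le j<J$, let
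$$F_r(j)=\begin{cases}G_r(j),&G_r(j)>a_j,\\ G_{r-1}(j)^+,&G_r(j)\le a_j.\end{cases}$$
Backward induction on $j$ shows that $F_r$ and $G_r$ are non-decreasing in $r$ and that
$$G_{r-1}(j)^+\le F_r(j)\le G_r(j)^+\le H\qquad(r\ge1).\tag{6}$$

**Lemma 2.** *Let $M=\lceil3b/\delta^2\rceil$. If $\lambda\le\nu(s)-4\delta$, then $G_M(0,s)\ge\delta$.*

*Proof.* Let $\psi_j(x)=\min(x^+,a_j)$. In both cases of the definition of $F_r$,
$$G_r(j)-F_r(j)\le\psi_j(G_r(j))-\psi_j(G_{r-1}(j)).$$
Summing over $r$ gives, at every state,
$$\sum_{r=1}^M\big(G_r(j)-F_r(j)\big)\le2bt_j.\tag{7}$$

Take a stopping time $1\le\tau\le N$, and let $\rho$ be the first index with $t_\rho\ge\tau$. The event $\{\rho>j\}=\{\tau>t_j\}$ is known at time $t_j$. Telescoping and $F_r\ge0$ therefore give
$$\mathbb E_s\sum_{t<t_\rho}\gamma^t(R_t-\lambda)\le G_r(0,s)+\mathbb E_s\sum_{1\le j<\rho}\gamma^{t_j}(G_r-F_r)(j,S_{t_j}).\tag{8}$$

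For $1\le j<J$ we have $t_j\le(1+1/\delta)(t_j-t_{j-1})$, so
$$\sum_{1\le j<\rho}\gamma^{t_j}t_j\le(1+1/\delta)\sum_{t<\tau}\gamma^t .$$
By (7) and monotonicity in $r$, the average of the right side of (8) over $r=1,\dots,M$ is at most
$$G_M(0,s)+\frac{2b(1+1/\delta)}M D(\tau)\le G_M(0,s)+\delta D(\tau).$$

Moreover $t_\rho-\tau\le\delta\tau$, which gives $\sum_{\tau\le t<t_\rho}\gamma^t\le\delta\sum_{t<\tau}\gamma^t$. Hence
$$G_M(0,s)\ge\mathbb E_s\sum_{t<\tau}\gamma^t(R_t-\lambda-2\delta).$$
By (1), $\nu_N(s)\ge\nu(s)-\delta\ge\lambda+3\delta$. Taking the supremum over $\tau$ proves the lemma. ∎

Let $h(j)=\min\{h\in\mathbb N_0:b^{h+1}t_j\ge H\}$ for $j\ge1$. This is non-increasing, and $h(J)=0$. Put $e_j=(J-j)(J+2H)\xi$, so that $e_j\le\delta/2$.

**Lemma 3.** *If $1\le j\le J$ and $k\ge r+h(j)$, then $v_k(j)\ge F_r(j)-e_j$.*

*Proof.* We use backward induction on $j$. The case $j=J$ is trivial. The case $r=0$ follows from $v_0=0$ and Lemma 1. Let $j<J$ and $r\ge1$, and fix a state.

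Suppose $G_r(j)\le a_j$. Since $k-1\ge r-1+h(j+1)$, Lemma 1 and the induction hypothesis give
$$v_k(j)\ge\big(T_jv_{k-1}(j+1)\big)^+-J\xi\ge G_{r-1}(j)^+-e_{j+1}-J\xi\ge F_r(j)-e_j.$$

Suppose $G_r(j)>a_j$. Then $bt_j<H$, so $h(j)\ge1$. Let $i$ be the first index with $t_i\ge bt_j$, or $J$ if there is none. Then $h(i)\le h(j)-1$ and $t_i\le2t_{i-1}\le a_j$.

Let $T^+$ denote the operators with $(R_t-\lambda)^+$ in place of $R_t-\lambda$. By (6), $F_r(l)\le T_l^+F_r(l+1)$ for $1\le l<J$. Thus
$$G_r(j)\le T^+_{j,i}F_r(i)\le T_{j,i}F_r(i)+t_i-t_j .$$
Since $k-1\ge r+h(i)$, the induction hypothesis yields
$$u_{k-1}(j)\ge T_{j,i}F_r(i)-e_i\ge a_j-(t_i-t_j)-e_i\ge1/2.$$
By (5), $\pi_k(j)\ge1-2\xi$. Now apply the induction hypothesis at $j+1$, with the same $k$ and $r$:
$$v_k(j)\ge T_jv_k(j+1)-2H\xi\ge G_r(j)-e_{j+1}-2H\xi\ge F_r(j)-e_j.\qquad∎$$

*Proof of Theorem 2.* We have $K-1=M+h(1)$. If $\lambda\le\nu(s)-4\delta$, Lemmas 2 and 3 give
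$$u_{K-1}(0,s)\ge T_0v_{K-1}(1)(s)\ge G_M(0,s)-e_1\ge\delta/2.$$
If $\lambda\ge\nu(s)+\delta$, then $u_{K-1}(0,s)\le-\delta$, because it is the value of a randomized stopping time $\tau\ge1$.

In either case, (5) bounds the probability of a wrong answer by $2\xi/\delta$. There are at most $2/\delta$ charges, and $4\xi/\delta^2\le\beta$. Hence $\nu(s)-5\delta\le\hat\nu\le\nu(s)+\delta$ with probability at least $1-\beta$. ∎

### 4.2 Lower bound

For a finite chain, write $s\sim_0s'$ if $R(s)=R(s')$. Write $s\sim_{k+1}s'$ if the sequence of $\sim_k$-classes of $(S_t)_{t\ge0}$ has the same law from $s$ as from $s'$. Since time $0$ is included, each relation refines the previous one.

**Lemma 4.**

*(a) If two histories are termwise $\sim_k$-equivalent, every routine of depth $k$ has the same output law on both, given the same auxiliary input.*

*(b) If $R(s)=R(s')$ and the one-step distributions from $s$ and $s'$ give equal mass to each $\sim_k$-class, then $s\sim_ks'$.*

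*Proof.* Both statements are clear for $k=0$. Let $k\ge1$ and assume them for smaller values.

For (a), couple the two runs. Continuations of corresponding prefixes can be coupled to be termwise $\sim_{k-1}$-equivalent, and they then have equal rewards. By induction, corresponding calls can be coupled to return equal outputs. The two runs therefore make the same choices throughout.

For (b), induction gives $s\sim_{k-1}s'$. Given $S_1$, the law of the $\sim_{k-1}$-classes of $(S_t)_{t\ge1}$ depends only on the $\sim_k$-class of $S_1$. That class has the same law from $s$ as from $s'$. ∎

**Theorem 3 (Indistinguishable states with extreme indices).** *Let $K\ge1$, $\eta\in(0,1/2)$ and*
$$H\ge\frac{12}\eta\Big(\frac{8K}{\eta^2}\Big)^{K+1}.\tag{9}$$
*There is a finite arm, whose rewards form a martingale in $[0,1]$, with states $x\sim_Ky$ such that $\nu(x)\ge1-\eta$ and $\nu(y)\le\eta$.*

*Proof.* Put $q=\eta^2/(8K)$ and $\ell_j=\lceil2q^{j+1}H/\eta\rceil$. There are absorbing states $\mathbf 0$ and $\mathbf 1$ with rewards $0$ and $1$. All other states have reward $q$. State $x_0$ moves to $\mathbf 1$ with probability $q$ and to $\mathbf 0$ otherwise. State $y_0$ is absorbing.

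A *corridor* is a sequence of states traversed deterministically. For $1\le j\le K$, add states $x_j,y_j$ and three corridors of $\ell_j$ states each:

- From $x_j$, with probability $q$, the chain enters a *good* corridor leading to $x_{j-1}$. Otherwise it enters a *bad* corridor leading to $y_{j-1}$.
- From $y_j$, the chain enters an *undecided* corridor. At its end, the chain moves to $x_{j-1}$ with probability $q$ and to $y_{j-1}$ otherwise.

Thus the same coin is tossed before the corridor in one case and after it in the other. The rewards form a martingale. Take $x=x_K$ and $y=y_K$.

*Equivalence.* We have $x_0\sim_0y_0$. Suppose $x_{j-1}\sim_{j-1}y_{j-1}$. Applying Lemma 4(b) backwards shows that corresponding states of the three corridors are $\sim_{j-1}$-equivalent, and then that $x_j\sim_{j-1}y_j$. From $x_j$ and from $y_j$, the $\sim_{j-1}$-classes at times $0,\dots,\ell_j$ are therefore the same deterministic sequence. The state at time $\ell_j+1$ has the same law in both cases. Hence $x_j\sim_jy_j$.

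*The index of $y$.* Let $W(s)=\sup_{\tau\ge0}\mathbb E_s\sum_{t<\tau}\gamma^t(R_t-\eta)$. Each state with reward $q$ costs at least $\eta/2$. We claim that
$$W(x_j)\le q^{j+1}H,\qquad W(y_j)=0.$$
This holds for $j=0$. If it holds for $j-1$, the bad corridor has value $0$ and the good corridor has value at most $q^jH$. This gives the bound for $x_j$. Traversing the undecided corridor costs at least $\gamma^{\ell_j}\ell_j\eta/2$ and then yields at most $\gamma^{\ell_j}q^{j+1}H$, which is no larger. Stopping inside it gains nothing. So $W(y_j)=0$. In particular, $\nu(y)\le\eta$.

*The index of $x$.* Continue until a bad corridor or $\mathbf 0$ is entered. With probability $q^{K+1}$, this rule reaches $\mathbf 1$. By (9), it does so at time
$$L=1+\sum_{j=1}^K(\ell_j+1)\le3K+4q^2H/\eta\le H/2.$$
Since $\gamma^L\ge1-L/H$, its expected discounted time in $\mathbf 1$ is at least $q^{K+1}H/2$. Its expected time elsewhere is at most
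$$\sum_{j=0}^Kq^{K-j}+\sum_{j=1}^Kq^{K-j+1}\ell_j\le3+\frac{2Kq^{K+2}H}\eta\le\frac\eta2\,q^{K+1}H,$$
again by (9). Hence $\nu(x)\ge1/(1+\eta)\ge1-\eta$. ∎

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $\beta=1/3$ and $b=\log H/(\log\log H)^2$.

For the lower bound, fix $0<\eta<1/2-\epsilon$ and let $K=\lfloor\log H/\log\log H\rfloor$. Since $\log(8K/\eta^2)=\log\log H-\log\log\log H+O(1)$, condition (9) holds for large $H$. By Lemma 4(a), a routine of depth $K$ has the same output law at $x$ and at $y$. The intervals of radius $\epsilon$ around $\nu(x)$ and $\nu(y)$ are disjoint, so they cannot both have probability at least $2/3$. Thus $K^*\ge K+1$. ∎

**Remark 1.** The lower bound persists if a routine may read the names of visited states and uses at most $Q$ transitions, for any $Q$ independent of the arm. Split each state into $P$ copies, named by a uniformly random permutation. Let the initial state and every transition select a uniform copy. Except with probability at most $(Q+1)^2/P$, no copy is selected twice, and the names then carry no information. Now take $P$ large.

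### 4.3 Worst-case error of the SBGIA

**Theorem 4 (Sharpness of the general error bound).** *Let $H\ge100$, $N\ge3H$ and $K\ge1$. There is a finite arm with martingale rewards in $[0,1]$, and a state $s$, such that every root of $f_K$ exceeds*
$$\nu(s)+\frac{\min(1,H/K)}{2000}.$$

*Proof.* The details are in Appendix A. The arm contains a rare, long and unprofitable gamble. The first term of the expansion credits its winnings in hindsight, and each later term removes only a small fraction of this credit. The mechanism is related to the slow convergence in Theorem 5 of Chen and Goldberg (2018). ∎

Together with (4), this shows that the SBGIA needs depth of order $H/\epsilon$ in the worst case, for small $\epsilon$.

## 5 Application to Bayesian multi-armed bandits

Let $\theta$ have an arbitrary prior. Given $\theta$, let the outcomes $O_1,O_2,\dots$ be independent and identically distributed in $[0,1]$, with mean $\mu=\mu(\theta)$. The state is the posterior, and $R_t=\mathbb E[\mu\mid O_1,\dots,O_t]$. Bernoulli arms with any prior are included.

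The rewards again form a martingale. By Theorems 3 and 4, this alone does not remove the dependence on $H$. What does remove it is that $\mu$ can be estimated to a given accuracy in a time independent of $H$.

**Theorem 5 (Uniform convergence for Bayesian arms).** *There is an absolute constant $C$ with the following property. If $\epsilon\in(0,1/2]$ and $K\ge C\epsilon^{-4}\log(1/\epsilon)$, then for every such arm, every $\gamma$ and every $N$, all roots of $f_K$ lie in $[\nu_N(s),\nu_N(s)+\epsilon]$.*

*Proof.* The details are in Appendix A. If the charge exceeds the index by $\epsilon$, then means near or above the charge have prior probability $O(1/(\epsilon^2H_N))$. On most paths, the arm is known to be poor after $T=O(\epsilon^{-2}\log(1/\epsilon))$ observations. On those paths every minimum $m_k$ is attained by time $T$, so $T$ takes the place of $H_N$ in (3). A sequential test handles the remaining paths. ∎

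## 6 Discussion and conclusion

Unlike a stopping value with payoffs in $[0,1]$, the Gittins index cannot be approximated at a depth independent of the horizon. The required depth has a sharp threshold at $\log H/\log\log H$. Below it, indices near $0$ and near $1$ can be indistinguishable. Slightly above it, every fixed accuracy is attainable. Theorems 4 and 5 also answer the question whether the SBGIA guarantee can be tightened. In general it can be improved only by a constant factor, but for Bayesian arms with bounded outcomes the horizon can be removed.

These results concern depth. The method of Theorem 2 uses $\exp(O(K\log(H/(\epsilon\beta))))$ transitions, and this number has not been optimized. The constant in Theorem 5 is too large to explain the numerical accuracy observed at $K=2$. The best dependence on $\epsilon$ in Theorems 2 and 5 remains open.

## Appendix A: Proofs of theorems

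### Proof of Theorem 4

Let $q=1/(20\max(K,H))$, and let $\ell$ be the least integer with $\gamma^\ell\le2/3$. The states at times $0$ and $1$ are deterministic, with reward $1/2-q/4$. At time $2$, with probability $1-q$, the chain is absorbed at reward $1/2$. Otherwise it enters a corridor of $\ell$ states with reward $1/4$. After the corridor it is absorbed at reward $1$ with probability $1/4$ (*success*), and at reward $0$ otherwise (*failure*). The rewards form a martingale.

At charge $1/2$, traversing the corridor is worth at most $-H(1-\gamma^\ell)/4+H\gamma^\ell/8\le0$. Hence $1/2-q/4\le\nu_N(s)\le\nu(s)\le1/2$. It suffices to show that $f_K(\lambda)<0$ for
$$1/2-q/4\le\lambda\le1/2+qH/100.$$
For such $\lambda$, the constant $Z_2$ is at most $qH/50+q/2\le qH/40$. Put $\Sigma=\sum_{k\le K}m_k$ and consider the three outcomes.

- On absorption at time $2$, (2) gives $\mathbb E[\Sigma\mid\mathcal F_2]\le Z_2$.
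- On success, (2) gives $\Sigma\le Z_N$. We have $\gamma^\ell\ge0.66$, $\gamma^{\ell+2}\ge0.646$, $\gamma^N\le0.05$ and $\lambda\le0.51$. Therefore
$$Z_N-Z_2\le H(0.34\cdot0.26-0.596\cdot0.49)\le-H/5.$$
- On failure, use $m_1\le Z_2$ and, for $k\ge2$,
$$m_k\le Z_1^{(2)}=\mathbb E_s[Z_1-m_1]\le\mathbb E_s\sum_{t\ge1}\gamma^t(R_t-\lambda)^+\le qH/2.$$

Success has probability $q/4$ and failure has probability $3q/4$. Since $Kq\le1/20$,
$$f_K(\lambda)\le Z_2-\frac{qH}{20}+\frac38Kq^2H\le qH\Big(\frac1{40}-\frac1{20}+\frac3{160}\Big)<0.\qquad∎$$

### Proof of Theorem 5

Take $\mathcal F_t=\sigma(O_1,\dots,O_t)$. The posterior is Markov in this filtration, so this changes neither $\nu_N$ nor $Z^{(k)}$. Let $\bar O_t$ be the sample mean and put $d=\epsilon/12$. Define
$$T=\lceil c\,\epsilon^{-2}\log(1/\epsilon)\rceil,\qquad \zeta=2\sum_{t\ge T}e^{-2td^2},$$
where the absolute constant $c$ is so large that $3500\,T\zeta/\epsilon^4\le\epsilon/8$ for all $\epsilon\le1/2$. By Hoeffding's inequality,
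$$\sum_{t\ge T}\mathbb P(|\bar O_t-\mu|\ge d\mid\theta)\le\zeta.\tag{10}$$
Let $\Lambda$ be the union of the events in (10).

We show that $K\ge8T/\epsilon^2$ suffices. If $H_N<8T/\epsilon$, this follows from (4). So assume $H_N\ge8T/\epsilon$. Then $T<N$ and $\gamma^T\ge1-T/H\ge1/2$. Fix $\lambda$ with $\nu_N(s)+\epsilon\le\lambda\le1$. We must prove that $f_K(\lambda)>0$.

**Step 1: large means are rare.** Let $U=\{\mu>\lambda-2d\}$ and $a=\lambda-\epsilon$. Let $\sigma$ be the first $t$ with $\sum_{i\le t}(O_i-a)\le-1$, capped at $N$. Since $a\ge\nu_N(s)$,
$$0\ge\mathbb E\sum_{t<\sigma}\gamma^t(R_t-a)=\mathbb E\Big[(\mu-a)\sum_{t<\sigma}\gamma^t\Big].$$

Given $\theta$ with $\mu<a$, Wald's identity gives $(a-\mu)\mathbb E[\sigma\mid\theta]\le2$. On $U$ we have $\mu\ge a+\epsilon/2$. Given such a $\theta$, the process $\exp(-4\epsilon\sum_{i\le t}(O_i-a))$ is a supermartingale by Hoeffding's lemma. The maximal inequality then gives $\mathbb P(\sigma=N\mid\theta)\ge1-e^{-4\epsilon}\ge\epsilon$. The remaining $\theta$ contribute non-negatively. Therefore
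$$H_N\mathbb P(U)\le4/\epsilon^2.\tag{11}$$

**Step 2: localization of the minima.** Define
$$\Gamma=\{R_t\le\lambda-d\text{ for all }t\ge T\},\qquad p=\mathbb P(\Gamma^c\mid\mathcal F_T),\qquad V=\{H_Np\le d/6\}.$$
Let $\bar m_k=\min_{t\le T}Z_t^{(k)}$, which is $\mathcal F_T$-measurable and at least $m_k$. We prove by induction that $m_k=\bar m_k$ almost surely on $V\cap\Gamma$.

On $\Gamma$ we have $Z_t-Z_T\ge\gamma^Td\ge d/2$ for $t>T$. This settles $k=1$. It also gives $\bar m_1-\mathbb E[m_1\mid\mathcal F_T]\le H_Np$. Since $Z_T-\bar m_1\le T-1$, it follows that $Z_T^{(2)}\le T$ on $V$.

Let $k\ge2$ and assume the claim for all $j<k$. For $2\le j<k$ we have $m_j\ge0$, so on $V$
$$\mathbb E[m_j\mid\mathcal F_T]\ge(1-p)\bar m_j\ge\bar m_j/2.$$
The left sides sum to $Z^{(2)}_T-Z^{(k)}_T\le T$. Thus
$$\sum_{j=2}^{k-1}\bar m_j\le2T\quad\text{on }V.\tag{12}$$
For $t>T$ we have $\mathbb E[m_j\mid\mathcal F_t]\le\bar m_j$. Hence, on $V\cap\Gamma$,
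$$Z_t^{(k)}-Z_T^{(k)}\ge\frac d2-\sum_{j<k}\big(\bar m_j-\mathbb E[m_j\mid\mathcal F_T]\big)\ge\frac d2-(H_N+2T)p\ge0.$$
This completes the induction. Since $\bar m_j$ is non-increasing for $j\ge2$, (12) with $k=K+2$ gives
$$\bar m_{K+1}\le2T/K\quad\text{on }V.\tag{13}$$

**Step 3: a stopping rule.** Write $Y=Z^{(K+1)}$. Let $\tau$ be the first $t\le T$ with $Y_t\le2T/K$. Let $E\in\mathcal F_T$ be the event that there is no such $t$. On $E$, let $\tau$ be the first $t\ge T$ with $\bar O_t\le\lambda-5d$, capped at $N$. By optional stopping,
$$f_K(\lambda)=\mathbb EZ_\tau-\mathbb EY_\tau\ge\epsilon D(\tau)-2T/K-\mathbb E[Y_\tau;E].\tag{14}$$

To bound $\mathbb P(E)$, let $B=\{\bar O_T\le\lambda-3d\}$. Since $R_t\le\lambda-2d+\mathbb P(U\mid\mathcal F_t)$, Doob's inequality gives $p\le\mathbb P(U\mid\mathcal F_T)/d$. Also $B\cap U\subseteq\Lambda$. Markov's inequality, (10) and (11) yield
$$\mathbb P(B\cap V^c)\le\frac{6H_N}{d^2}\,\mathbb P(B\cap U)\le\frac{3456\,\zeta}{\epsilon^4}.$$
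By (13), $E\subseteq V^c$ almost surely. On $E\cap B^c\cap\{\tau<N\}$, the means $\bar O_T$ and $\bar O_\tau$ differ by more than $2d$, so $\Lambda$ occurs. Finally, $\mathbb P(\tau=N)\le D(\tau)/H_N$. Therefore
$$\mathbb P(E)\le D(\tau)/H_N+\zeta+3456\,\zeta/\epsilon^4.\tag{15}$$

**Step 4: the remaining error.** We have $Y_\tau\le Z^{(2)}_\tau$, and
$$m_1\ge Z_T-T-\sum_{T\le t<N}\gamma^t(R_t-\lambda)^+.$$
Use $E\in\mathcal F_T$, $R_t=\mathbb E[\mu\mid\mathcal F_t]$ and Jensen's inequality to obtain
$$\mathbb E[Y_\tau;E]\le\mathbb E[Z_\tau-m_1;E]\le T\,\mathbb P(E)+\mathbb E\Big[\sum_{T\le t<\tau}\gamma^t(\lambda-\mu)^++\sum_{\tau\le t<N}\gamma^t(\mu-\lambda)^+;\,E\Big].$$

In the first sum $\bar O_t>\lambda-5d$, so $(\lambda-\mu)^+\le6d+\mathbb I(|\bar O_t-\mu|\ge d)$. By (10), this sum contributes at most $\epsilon D(\tau)/2+\zeta$. On $E$, the second sum vanishes outside $U\cap\Lambda$. By (10) and (11), it contributes at most $4\zeta/\epsilon^2$. With (15) and $T/H_N\le\epsilon/8$, this gives
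$$\mathbb E[Y_\tau;E]\le\frac{5\epsilon}8D(\tau)+\frac{3500\,T\zeta}{\epsilon^4}\le\frac{5\epsilon}8D(\tau)+\frac\epsilon8.$$
Substituting in (14) and using $D(\tau)\ge1$,
$$f_K(\lambda)\ge\frac\epsilon4-\frac{2T}K\ge\frac\epsilon4-\frac{\epsilon^2}4>0.\qquad∎$$

## Appendix B: Notation table

| Symbol | Meaning | Section |
|---|---|---|
| $H$, $H_N$ | Effective horizon and its truncation | 2 |
| $D(\tau)$ | Expected discounted time before $\tau$ | 2 |
| $\nu$, $\nu_N$ | Gittins index and truncated index | 2 |
| $Z^{(k)}$, $m_k$, $f_K$ | Processes, minima and partial sums of the expansion | 3.1 |
| $K^*(H,\epsilon)$ | Optimal nesting depth | 3.2 |
| $t_j$, $J$ | Grid times and last grid index | 4 |
| $\pi_k$, $v_k$, $u_k$ | Continuation probability, policy value, look-ahead value | 4.1 |
| $F_r$, $G_r$ | Comparison values with budget $r$ | 4.1 |
| $\sim_k$ | Equivalence of states at depth $k$ | 4.2 |
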